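# The Network Cost of Using Only the Sign of Relative State in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A known distributed subgradient algorithm uses only the sign of relative state, yet converges at the same order in time as its exact-state counterpart. This paper asks what the sign costs in terms of the network. For $n$ agents and spectral gap $\gamma$, exact relative states give average error $\epsilon$ in $O(\gamma^{-1}\epsilon^{-2})$ iterations. We show that the sign algorithm loses a factor $\gamma^{-1/2}$ in the worst case if it keeps the mixing weights. With explicit weights built from the heat kernel, it loses at most a factor $\sqrt{\ln n}$ on every graph. The same factors apply to the error of the worst agent. Both are sharp, and no weights with comparable row sums improve the second. Finally, random activation with a periodic gain reduces the loss in average error to $\ln\ln n$.

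**Index Terms**—Distributed optimization, sign of relative state, spectral gap, chattering, heat kernel.

## I. INTRODUCTION

In distributed optimization, a network of agents minimizes the average of private convex functions through local interaction. Subgradient methods typically reach accuracy $\epsilon$ in $O(B/\epsilon^2)$ iterations, where $B$ depends on the network. We call $B$ the *network factor*. For the classical method [2], $B$ is the inverse spectral gap $1/\gamma$, with an extra $\ln n$ for the worst agent [3], [4].

Zhang, You and Başar [1] studied agents that observe only whether each neighbor's state is above or below their own. They proved that this preserves the order of convergence in time. Their network factor, however, is of order at least $n^2$ on every graph (Remark 1). Ben-Ameur, Bianchi and Jakubowicz [5] had considered the same iteration with unit weights, and characterized by cuts when the underlying penalty is exact. Their criterion and the usual subgradient estimate give the factor $\phi^{-2}$, where $\phi$ is the conductance. This is of order $1/\gamma$ on a ring, but can be of order $1/\gamma^2$.

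Related work covers continuous time [6], primal-dual methods for $\ell_1$ penalties [7], and load balancing by single tokens [8]. Compressed [9] and accelerated [10] methods scale well with $\gamma$, but they exchange messages and store auxiliary variables. We know of no sharp network factor for the memoryless sign iteration. This leads to our question: *can its edge weights be chosen so that it keeps up with the exact-state method on every network?*

The answer is yes, up to a factor $\sqrt{\ln n}$. The network factors are as follows.

| Information and weights | Average over agents | Worst agent |
|---|---|---|
| Exact relative state [2]–[4] | $\gamma^{-1}$ | $\gamma^{-1}\ln n$ |
| Signs, scaled mixing weights | $\gamma^{-3/2}$ | $\gamma^{-3/2}\ln n$ |
| Signs, heat weights | $\gamma^{-1}(\ln n)^{1/2}$ | $\gamma^{-1}(\ln n)^{3/2}$ |

We prove the four bounds for signs and exhibit networks that attain each of them. The lower bounds in the last row hold for all weights with comparable row sums. We also obtain the factor $\gamma^{-1}\ln\ln n$ over randomly activated graphs.

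The usual subgradient estimate charges for all chattering, and is too weak for these results. We instead use the product of consecutive iterates, a potential that Long and Narayanan [11] introduced to prove periodicity of a chip-firing game. We extend it to optimization and construct an exponential version for the worst agent. Our analysis of the weights uses two further known ideas. One is truncation to level sets [12]. The other is that entropy growth controls the distance between random walks started at neighboring nodes [13], a principle also applied to electrical flows in [14].

Section II states the problem. Section III bounds the error by a transport cost and constructs the weights. Sections IV and V give the upper and lower bounds, Section VI treats random activation, and Section VII concludes. The longer proofs are in two appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$ and $\operatorname{sgn}(0)=0$. For $\mathbf x\in\mathbb R^n$, let
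$$\operatorname{osc}(\mathbf x)=\max_i x_i-\min_i x_i,\qquad D(\mathbf x)=\min_z\sum_i|x_i-z|.$$
The minimum is attained at any median. Implied constants are absolute, and explicit constants are not optimized.

## II. PROBLEM FORMULATION

### A. Graphs and Mixing Weights

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n\ge2$ nodes. Orient each edge $e=(i,j)$ arbitrarily and write $\delta_e\mathbf x=x_i-x_j$. The edges carry *mixing weights* $w_e=w_{ij}=w_{ji}>0$ with $\sum_jw_{ij}\le1/2$, such as the lazy Metropolis weights.

The Laplacian $L$ is defined by $\langle\mathbf x,L\mathbf x\rangle=\sum_ew_e(\delta_e\mathbf x)^2$. Its second smallest eigenvalue is the spectral gap $\gamma\in(0,1]$. Put
$$T=1/\gamma,\qquad \Lambda=2+\ln n.$$

### B. Distributed Optimization Problem

The agents minimize $f=\frac1n\sum_if_i$, where only agent $i$ knows $f_i$.

**Assumption 1:** Each $f_i:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, and $f$ has a minimizer $x^\star$ with $|x_i^0-x^\star|\le1$ for all $i$.

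This assumption is in force throughout. Other Lipschitz constants and radii reduce to it by scaling. Let $g_i^k$ be any subgradient of $f_i$ at $x_i^k$, and let $\rho>0$ be a constant stepsize. The algorithm of [1] is
$$x_i^{k+1}=x_i^k+\rho\sum_ja_{ij}\operatorname{sgn}(x_j^k-x_i^k)-\rho g_i^k.\tag{Algo. 1}$$
The weights $a_{ij}=a_{ji}\ge0$ are supported on $\mathcal E$ and include the penalty factor. The exact-state method replaces the middle term by $\sum_jw_{ij}(x_j^k-x_i^k)$.

After $K$ steps, agent $i$ outputs $\hat x_i=\frac1K\sum_{k=1}^Kx_i^k$. With $f^\star=f(x^\star)$, the errors are
$$\mathrm{err}^{\rm av}=\frac1n\sum_if(\hat x_i)-f^\star,\qquad \mathrm{err}^{\max}=\max_if(\hat x_i)-f^\star.$$

We translate so that $x^\star=0$, and set $G(\mathbf x)=\sum_i(f_i(x_i)-f_i(0))$. Comparing both $f(x_i)$ and $f_i(x_i)$ with their values at a median gives
$$\sum_i(f(x_i)-f^\star)\le G(\mathbf x)+2D(\mathbf x).\tag{1}$$

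## III. WEIGHTS FOR THE SIGN ALGORITHM OVER STATIC GRAPHS

### A. Transport Interpretation of Algo. 1

Call $d_i=\sum_ja_{ij}$ the *load* of node $i$, and define
$$q_i=d_i+1,\qquad \ell_e=q_i+q_j,\qquad \kappa^2=\frac1n\sum_iq_i^2.$$
Agent $i$ moves by at most $\rho q_i$ per step. Hence an edge in
$$F^k=\{e:|\delta_e\mathbf x^k|>\rho\ell_e\}$$
has the same sign at times $k-1$ and $k$.

**Lemma 1:** Let $k\ge1$ and $y_i=\psi(x_i^k)$, where $\psi$ is nondecreasing. Then
$$\langle\mathbf y,\mathbf x^{k+1}-\mathbf x^{k-1}\rangle\le-2\rho\sum_{e\in F^k}a_e|\delta_e\mathbf y|-\rho\langle\mathbf y,\mathbf g^k+\mathbf g^{k-1}\rangle.$$

*Proof:* For every vector $\mathbf y$,
$$\langle\mathbf y,\mathbf x^{k+1}-\mathbf x^k\rangle=-\rho\sum_ea_e\operatorname{sgn}(\delta_e\mathbf x^k)\,\delta_e\mathbf y-\rho\langle\mathbf y,\mathbf g^k\rangle.\tag{2}$$
Add the same identity for $k-1$. Since $\psi$ is nondecreasing, $(\operatorname{sgn}\delta_e\mathbf x^k+\operatorname{sgn}\delta_e\mathbf x^{k-1})\delta_e\mathbf y$ is nonnegative on every edge. On $F^k$ it equals $2|\delta_e\mathbf y|$. ∎

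**Definition 1:** The *transport cost* of the weights is the least $M\in[0,\infty]$ such that
$$2D(\mathbf x)\le\sum_ea_e(|\delta_e\mathbf x|-\ell_e)_++nM\quad\text{for all }\mathbf x\in\mathbb R^n.\tag{3}$$

The name comes from linear programming duality. Give edge $e$ capacity $a_e$ and length $\ell_e$. Then $nM$ is the largest minimum cost of routing a zero-sum demand with entries in $[-2,2]$. We use only (3).

**Theorem 1:** For any weights, $\rho\le1$ and $K\ge\kappa$,
$$\mathrm{err}^{\rm av}\le\frac1{\rho K}+\rho(M+2\kappa).$$

*Proof:* Let $\Phi^k=\langle\mathbf x^{k-1},\mathbf x^k\rangle$. Convexity gives $\langle\mathbf x^k,\mathbf g^k\rangle\ge G(\mathbf x^k)$. Since $\sum_i|x_i^k-x_i^{k-1}|\le\rho n\kappa$, we also have
$$\langle\mathbf x^k,\mathbf g^{k-1}\rangle\ge G(\mathbf x^{k-1})-\rho n\kappa\ge G(\mathbf x^k)-2\rho n\kappa.$$
Apply Lemma 1 with $\mathbf y=\mathbf x^k$, and (3) to $\mathbf x^k/\rho$. This gives
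$$\Phi^{k+1}-\Phi^k\le-2\rho\big[G(\mathbf x^k)+2D(\mathbf x^k)\big]+2\rho^2n(M+\kappa).$$
By (2), $\Phi^1\le\|\mathbf x^0\|^2+\rho n\le2n$. Moreover,
$$-\Phi^{K+1}\le\tfrac14\|\mathbf x^{K+1}-\mathbf x^K\|^2\le\tfrac14\rho^2n\kappa^2.$$
Summing over $k$ and using (1) yields
$$\frac1{nK}\sum_{k=1}^K\sum_i(f(x_i^k)-f^\star)\le\frac1{\rho K}+\rho\Big(M+\kappa+\frac{\kappa^2}{8K}\Big).$$
Jensen's inequality finishes the proof. ∎

**Remark 1:** The usual subgradient estimate has a term of order $\rho\kappa^2$ in place of $\rho(M+2\kappa)$. In our normalization, [1, Theorem 6] gives the network factor $\max_iq_i^2$, under a penalty condition that forces $d_i>n/2$ for all $i$.

### B. Heat Weights

Let $\mathbf p_i(t)$ be row $i$ of the stochastic matrix $P_t=\exp(-tL)$. For $e=(i,j)$, define
$$H_e(t)=\Big\|\sqrt{\mathbf p_i(t)}-\sqrt{\mathbf p_j(t)}\Big\|,\qquad c_e=w_e\int_0^TH_e(t)\,dt.$$
Square roots are entrywise, so $H_e\le\sqrt2$ is the Hellinger distance. The ratio $c_e/w_e$ measures how long random walks from the two ends of $e$ remain distinguishable.

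For a positive vector $\boldsymbol\mu$ and $F\subseteq\mathcal E$, put
$$N(\boldsymbol\mu)=\sum_i\mu_i,\qquad Q_F(\boldsymbol\mu)=\sum_{e\in F}c_e|\delta_e\boldsymbol\mu|+T\sum_{e\notin F}w_e(\delta_e\sqrt{\boldsymbol\mu})^2.$$
The next two lemmas hold for all such $\boldsymbol\mu$ and $F$, and are proved in Appendix A. The first shows that the $c_e$ are large enough to control disagreement. The second shows that they create small loads.

**Lemma 2:** If $\mu_i\le r$ for at least $n/2$ nodes, then
$$N(\boldsymbol\mu)\le2nr+64Q_F(\boldsymbol\mu).$$

**Lemma 3:** It holds that
$$\sum_{e=(i,j)}(\mu_i+\mu_j)\frac{c_e^2}{w_e}\le2T\Lambda\big(N(\boldsymbol\mu)+2Q_F(\boldsymbol\mu)\big).$$
In particular, $\sum_ec_e^2/w_e\le nT\Lambda$.

Fix $\beta=2^{10}$. We consider two rules, each with an associated number $\Pi\ge1$:

- **(W1) Scaled mixing weights:** $a_e=\sqrt2\,\beta Tw_e$ and $\Pi=T$.
- **(W2) Heat weights:** $a_e=\beta c_e$ and $\Pi=\min\{T,\Lambda\}$.

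Both are computed once from the network, independently of the objectives. Both satisfy
$$a_e\ge\beta c_e,\qquad q_i\le\beta T,\qquad \sum_i\mu_iq_i^2\le4\beta^2T\Pi\big(N(\boldsymbol\mu)+Q_F(\boldsymbol\mu)\big).\tag{4}$$
The first two inequalities follow from $c_e\le\sqrt2Tw_e$, and the second gives the third with $T$ in place of $\Pi$. For (W2), Cauchy–Schwarz gives $q_i^2\le2+\beta^2\sum_jc_{ij}^2/w_{ij}$. Lemma 3 then gives the third inequality with $\Lambda$ in place of $\Pi$.

## IV. CONVERGENCE ANALYSIS

We first bound the average error.

**Theorem 2:** Under (W1) or (W2), for $\rho\le1$ and $K\ge\beta/\gamma$,
$$\mathrm{err}^{\rm av}\le\frac1{\rho K}+2^{17}\rho\,\frac{\sqrt\Pi}{\gamma}.$$

*Proof:* Let $z$ be a median of $\mathbf x$, and let $r>0$. Apply Lemma 2 to $\mu_i=r+(x_i-z)_+$ and to $\mu_i=r+(z-x_i)_+$. In each case $(\delta_e\sqrt{\boldsymbol\mu})^2\le(\delta_e\boldsymbol\mu)^2/(4r)$, and the two values of $|\delta_e\boldsymbol\mu|$ sum to $|\delta_e\mathbf x|$. Adding the inequalities gives, for every $F$,
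$$D(\mathbf x)\le2nr+64\sum_{e\in F}c_e|\delta_e\mathbf x|+\frac{16T}r\sum_{e\notin F}w_e(\delta_e\mathbf x)^2.\tag{5}$$

Choose $F=\{e:|\delta_e\mathbf x|>2\ell_e\}$. On $F$ we have $|\delta_e\mathbf x|\le2(|\delta_e\mathbf x|-\ell_e)$. The last sum in (5) is at most $4\sum_ew_e\ell_e^2\le4n\kappa^2$. With $r=4\kappa\sqrt T$, we obtain
$$2D(\mathbf x)\le256\sum_ec_e(|\delta_e\mathbf x|-\ell_e)_++48n\kappa\sqrt T.$$
Hence $M\le48\kappa\sqrt T$. By (4), $\kappa\le\beta T\le K$, and taking all $\mu_i=1$ gives $\kappa\le2\beta\sqrt{T\Pi}$. Thus $M+2\kappa\le100\beta T\sqrt\Pi$, and Theorem 1 applies. ∎

The next theorem bounds the disagreement at every time, and hence the error of every agent.

**Theorem 3:** Under (W1) or (W2), for all $k\ge1$,
$$\operatorname{osc}(\mathbf x^k)\le\big(\operatorname{osc}(\mathbf x^0)-4\rho(k-1)\big)_++3\cdot2^{16}\rho\,\frac{\Lambda\sqrt\Pi}\gamma.\tag{6}$$
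Consequently, for $\rho\le1$ and $K\ge\beta/\gamma$,
$$\mathrm{err}^{\max}\le\frac4{\rho K}+2^{18}\rho\,\frac{\Lambda\sqrt\Pi}\gamma.$$

*Proof:* The argument is in Appendix B. ∎

Let $B=\sqrt\Pi/\gamma$ in Theorem 2 and $B=\Lambda\sqrt\Pi/\gamma$ in Theorem 3. For $\epsilon\le1$, take $\rho$ to be a small constant times $\epsilon/B$. Then $K=O(B/\epsilon^2)$ iterations give error $\epsilon$, which proves the upper bounds in Section I.

**Remark 2:** The proofs bound time averages of $f(x_i^k)-f^\star$, so they also cover the best iterate, the output used in [1].

## V. TIGHTNESS OF THE BOUNDS

Every cut needs enough weight to overcome the subgradients. On a bipartite graph, large weights sustain an oscillation in which no net transfer occurs. We combine these two facts. Write $d_{\min}=\min_id_i$.

**Lemma 4:** Let $\mathcal G$ be bipartite with parts $\mathcal V_+$ and $\mathcal V_-$. Let $\mathcal A\subseteq\mathcal V_+$ and $\emptyset\ne\mathcal B\subseteq\mathcal V_-$ be at graph distance at least $R\ge6$, with $|\mathcal A|\ge n/8$. Fix any weights, $\rho$, $K$ and $\epsilon<1/256$. Suppose that one of the following holds:

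- $\mathrm{err}^{\max}\le\epsilon$ on every instance;
- $|\mathcal B|\ge n/8$, and $\mathrm{err}^{\rm av}\le\epsilon$ on every instance.

Then:

(i) every cut into two equal halves has weight greater than $n/4$;

(ii) $K\ge d_{\min}R/(1024\epsilon^2)$.

*Proof:* (i) Let $\chi_i=\pm1$ indicate the halves. Take $f_i(x)=\frac14|x|-\frac34\chi_ix$ and $\mathbf x^0=\boldsymbol\chi$. Then $f(x)=|x|/4$ and $-\chi_ig_i^k\ge1/2$. If the cut has weight at most $n/4$, then (2) shows that $\langle\boldsymbol\chi,\mathbf x^k\rangle$ never decreases. Hence $\sum_i|\hat x_i|\ge n$ and $\mathrm{err}^{\rm av}\ge1/4$, a contradiction.

(ii) First take $f_i(x)=bx_+$ with $b=\min\{1,1/(2\rho K)\}$, and all $x_i^0=1$. The states remain equal and at least $1/2$ up to time $K$. Both errors are at least $b/2$, so
$$\rho K\ge1/(4\epsilon).\tag{7}$$

We may assume $d_{\min}>0$. Put
$$\eta=\min\Big\{\frac{\rho d_{\min}}2,\frac1{R+1}\Big\},\qquad u_i=\eta\min\{\operatorname{dist}(i,\mathcal A),R\}.$$
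Let $\sigma_i=\pm1$ on $\mathcal V_\pm$ and $x_i^0=u_i+\sigma_i\eta$. Take $f_i(x)=(x-2\eta)_+$ on $\mathcal A$ and $f_i=0$ elsewhere. Assumption 1 holds with $x^\star=0$, and $\mathbf g^0=0$.

For neighbors $i\in\mathcal V_+$ and $j\in\mathcal V_-$, we have $|u_i-u_j|\le\eta$, so $x_i^0>x_j^0$. Every node therefore moves by $-\sigma_i\rho d_i$. It follows that
$$x_i^1-x_j^1\le3\eta-2\rho d_{\min}<0.$$
All signs have reversed, and $\mathbf g^1=0$. Thus $\mathbf x^2=\mathbf x^0$, and the orbit has period two.

Each agent in $\mathcal B$ stays at or above $\eta(R-1)$. Its error is at least
$$\frac{\eta(R-3)}8\ge\frac1{32}\min\{\rho d_{\min}R,1\}.$$
Under either hypothesis, $\min\{\rho d_{\min}R,1\}\le256\epsilon<1$. Combining this with (7) proves (ii). ∎

Define the *balance* of nonzero weights by $\vartheta=nd_{\min}/\sum_id_i$. It equals 1 when all row sums agree.

**Theorem 4:** There are three sequences of networks, with $n\to\infty$, on which the following hold for every $\epsilon<1/256$ and every constant stepsize.

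(a) On the first, for any weights, guaranteeing $\mathrm{err}^{\rm av}\le\epsilon$ requires
$$K=\Omega\big(\vartheta\,\gamma^{-1}(\ln n)^{1/2}\epsilon^{-2}\big).$$

(b) On the second, for any weights, guaranteeing $\mathrm{err}^{\max}\le\epsilon$ requires
$$K=\Omega\big(\vartheta\,\gamma^{-1}(\ln n)^{3/2}\epsilon^{-2}\big).$$

(c) The third consists of regular graphs with uniform $w$ and $1/\gamma=\Theta(n^{2/3})$. For any weights proportional to $w$, guaranteeing $\mathrm{err}^{\rm av}\le\epsilon$ requires
$$K=\Omega\big(\gamma^{-3/2}\epsilon^{-2}\big).$$

*Proof:* In each case $m$ is sufficiently large.

(a) Take the hypercube $\{0,1\}^m$ with $w_e=1/(2m)$, so that $\gamma=1/m$. Its $m$ coordinate cuts are disjoint. Lemma 4(i) gives $\sum_ea_e>mn/4$, and hence $d_{\min}\ge\vartheta m/2$.

Let $\mathcal A$ consist of the even-parity nodes with at most $m/2-\sqrt m/4$ ones. Let $\mathcal B$ consist of the odd-parity nodes with at least $m/2+\sqrt m/4$ ones. For each choice of the first $m-1$ bits, exactly one last bit gives the required parity. By the central limit theorem, both densities therefore tend to $0.154\ldots>1/8$. Apply Lemma 4(ii) with $R=\sqrt m/2$.

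(b) Take a cubic expander on $2^m$ nodes. Replace each edge by a path of length $s=2\lceil\sqrt m\rceil$, obtaining a bipartite graph $\mathcal X$. Its Laplacian gap is $\Omega(s^{-2})$. Indeed, if a vector has Dirichlet energy $E$ on $\mathcal X$, its restriction to the expander has energy at most $sE$. Its total squared deviation from a suitable constant is then $O(sE)$ on the original nodes, and $O(s^2E)$ on $\mathcal X$ by Cauchy–Schwarz along the paths.

Form the Cartesian product of $\{0,1\}^m$ and $\mathcal X$, with mixing weights $1/(4m)$ and $1/12$, respectively. Then $1/\gamma=\Theta(m)$ and $\ln n=\Theta(m)$. The coordinate cuts again give $d_{\min}\ge\vartheta m/2$.

A ball of radius $R=sm/2$ in $\mathcal X$ has $O(s2^{m/2})$ nodes, fewer than half of $\mathcal X$. Let $\mathcal B$ be one node of $\mathcal V_-$ above its center. Let $\mathcal A$ be the nodes of $\mathcal V_+$ above its complement, so $|\mathcal A|\ge n/4$. Lemma 4(ii) gives $K=\Omega(\vartheta m^{5/2}\epsilon^{-2})$.

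(c) Let $8\mid m$, and take nodes $(b,z,s)\in\{0,1\}\times\mathbb Z_m\times\{1,\dots,m^2\}$. Join $(b,z,s)$ to every $(b,z\pm1,s')$ and to $(1-b,z,s)$. The graph has degree $2m^2+1$ and is bipartite by the parity of $b+z$.

Each eigenvalue of the unweighted Laplacian is the sum of a number in $\{0,2\}$ and a number in
$$\{2m^2\}\cup\{2m^2(1-\cos(2\pi t/m)):0\le t<m\}.$$
The smallest positive eigenvalue is 2. With $w_e=1/(4m^2+2)$, we get $\gamma=1/(2m^2+1)$.

The cut defined by $b$ has $n/2$ edges. By Lemma 4(i), uniform weights must exceed $1/2$, so $d_{\min}>m^2$. Take $\mathcal A\subseteq\mathcal V_+$ with $0\le z<m/4$, and $\mathcal B\subseteq\mathcal V_-$ with $m/2\le z<3m/4$. Apply Lemma 4(ii) with $R=m/4$. ∎

Both rules have $\vartheta=1$ in (a). So does every deterministic rule that ignores node labels, because the hypercube is edge-transitive.

In (b), (W1) has $\vartheta\ge5/6$. Under (W2), the heat kernel factorizes, so all cube edges receive the same weight. This weight exceeds $1/2$ by Theorem 3 and Lemma 4(i), while all loads are $O(m)$ by (4). Hence $\vartheta=\Omega(1)$ here too. Since $\Pi=\Theta(\ln n)$ in (a) and (b) for both rules, all four upper bounds are attained.

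**Example 1:** On the networks in (c), the factor guaranteed by [1] is $\Omega(n^2)$. The best scaling of the mixing weights has factor $\Theta(n)$. Heat weights give $O(n^{2/3}\sqrt{\ln n})$, against $O(n^{2/3})$ for exact relative states.

## VI. A SIGN ALGORITHM OVER RANDOMLY ACTIVATED GRAPHS

Theorem 4 concerns static weights. We now use random matchings, as in load balancing [15], and let the gain follow a fixed cycle. Put
$$\Gamma_e=2^{12}\rho\,c_e/w_e,\qquad J=5+\lceil\log_4\Lambda\rceil.$$

**Algo. 2:** Epoch $k$ turns $\mathbf x^k$ into $\mathbf x^{k+1}$ as follows.

1. Every agent takes a subgradient step, giving $\mathbf z^k=\mathbf x^k-\rho\mathbf g^k$.
2. Each edge is marked independently with probability $w_e$. A marked edge is *active* if no adjacent edge is marked.
3. For $t=1,\dots,J$, both ends of each active edge $e=(i,j)$ simultaneously apply
$$x_i\leftarrow x_i+2^{-t-1}\Gamma_e\operatorname{sgn}(x_j-x_i).$$

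No past signs are stored. Each agent outputs the average of $x_i^0,\dots,x_i^{K-1}$.

**Theorem 5:** Algo. 2 satisfies
$$\mathbb E\,\mathrm{err}^{\rm av}\le\frac1{2\rho K}+\frac{2^{14}\rho}\gamma.$$
Thus expected error $\epsilon$ takes $O(\gamma^{-1}\epsilon^{-2})$ subgradient steps and $O(\gamma^{-1}\epsilon^{-2}\ln\Lambda)$ sign rounds.

*Proof:* Since $\sum_jw_{ij}\le1/2$, edge $e$ is active with probability between $w_e/4$ and $w_e$. Let $s_e=|\delta_e\mathbf z^k|$. By induction on $t$, the gap on an active edge after $t$ rounds is at most
$$(s_e-\Gamma_e)_++2^{-t}\Gamma_e.$$
The sum of the two states is preserved. Treating $s_e\le\Gamma_e$ and $s_e>\Gamma_e$ separately, we see that their sum of squares decreases by at least
$$\tfrac14\min\{s_e^2,\Gamma_es_e\}-\tfrac12\,4^{-J}\Gamma_e^2.$$

Lemma 3 and the choice of $J$ give
$$\tfrac12\,4^{-J}\sum_ew_e\Gamma_e^2\le2^{13}\rho^2nT.$$
Inequality (5), with $F=\{e:s_e>\Gamma_e\}$ and $r=2^{10}\rho T$, gives
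$$4\rho D(\mathbf z^k)\le2^{13}\rho^2nT+\tfrac1{16}\sum_ew_e\min\{s_e^2,\Gamma_es_e\}.$$
Also $D(\mathbf z^k)\ge D(\mathbf x^k)-\rho n$. Conditionally on the past, therefore,
$$\begin{aligned}\mathbb E\|\mathbf x^{k+1}\|^2&\le\|\mathbf z^k\|^2-4\rho D(\mathbf z^k)+2^{14}\rho^2nT\\&\le\|\mathbf x^k\|^2-2\rho\big[G(\mathbf x^k)+2D(\mathbf x^k)\big]+(2^{14}T+5)\rho^2n.\end{aligned}$$
Sum over $k$, then apply (1) and Jensen's inequality. ∎

## VII. CONCLUSIONS

Relative to the spectral-gap guarantee of the exact-state method, using only signs costs a factor $\gamma^{-1/2}$ with scaled mixing weights and $\sqrt{\ln n}$ with heat weights. Both factors are sharp in the worst case, for the average and for the worst agent.

Our lower bounds concern constant stepsizes, and the $\sqrt{\ln n}$ bound requires comparable loads. We have not determined how much strongly unbalanced static weights can save, nor whether the factor $\ln\ln n$ in Theorem 5 is necessary.

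## APPENDIX A: PROOFS OF LEMMAS 2 AND 3

We use two standard facts. Total variation distance is at most the Hellinger distance $H$, and relative entropy is at least $H^2$.

*Proof of Lemma 2:* First let $\mathbf y\in[0,b]^n$ vanish on at least $n/2$ nodes. Put
$$U=\langle\mathbf y,(I-P_T)\mathbf y\rangle,\qquad \mathbf z=\int_0^TP_t\mathbf y\,dt.$$
By Cauchy–Schwarz, the component of $\mathbf y$ orthogonal to the constants has squared norm at least $\|\mathbf y\|^2/2$. On that subspace, the eigenvalues of $I-P_T$ exceed $1/2$. Hence $U\ge\|\mathbf y\|^2/4$.

Since $L\mathbf z=(I-P_T)\mathbf y$, we have $U=\sum_ew_e\,\delta_e\mathbf z\,\delta_e\mathbf y$. The total variation bound gives $w_e|\delta_e\mathbf z|\le bc_e$. Diagonalizing $L$ and using $1-\exp(-\lambda T)\le\lambda T$ gives $\sum_ew_e(\delta_e\mathbf z)^2\le TU$.

Use the first estimate on $F$. Elsewhere, use the second together with
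$$\delta_e\mathbf z\,\delta_e\mathbf y\le\frac{(\delta_e\mathbf z)^2}{2T}+\frac T2(\delta_e\mathbf y)^2.$$
After absorbing $U/2$, we obtain
$$\frac{\|\mathbf y\|^2}b\le8\sum_{e\in F}c_e|\delta_e\mathbf y|+\frac{4T}b\sum_{e\notin F}w_e(\delta_e\mathbf y)^2.\tag{8}$$

For integers $s\ge0$, let $b_s=2^sr$, and let $\boldsymbol\mu^s$ be $\boldsymbol\mu$ clipped to $[b_s,2b_s]$. Apply (8) to $y_i^s=\mu_i^s-b_s$ with $b=b_s$. We have
$$\sum_s\frac{(y_i^s)^2}{b_s}\ge\sum_{s:\,2b_s\le\mu_i}b_s\ge\frac{\mu_i}2-r,\qquad \sum_s|\delta_e\mathbf y^s|\le|\delta_e\boldsymbol\mu|,$$
and
$$\sum_s\frac{(\delta_e\mathbf y^s)^2}{b_s}\le8\sum_s(\delta_e\sqrt{\boldsymbol\mu^s})^2\le8(\delta_e\sqrt{\boldsymbol\mu})^2.$$
Summing (8) over $s$ gives $N(\boldsymbol\mu)/2-nr\le32Q_F(\boldsymbol\mu)$. ∎

*Proof of Lemma 3:* Let $h_i(t)\in[0,\ln n]$ be the entropy of $\mathbf p_i(t)$, and set $u_i=\Lambda+h_i\in[\Lambda,2\Lambda]$.

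Consider $-\sum_s\xi_s^2\ln\xi_s^2$ on the nonnegative part of the unit ball. Since $\ln z\le\sqrt z$, its partial derivatives have absolute value
$$2\xi_s|1+\ln\xi_s^2|\le2(1+\ln n)\xi_s+2/\sqrt n.$$
The function is therefore $2\Lambda$-Lipschitz, which gives
$$|\delta_e\mathbf u|\le2\Lambda H_e.\tag{9}$$

For $t>0$, all entries of $P_t$ are positive and $\dot{\mathbf p}_i=\sum_jw_{ij}(\mathbf p_j-\mathbf p_i)$. Differentiating the entropy gives
$$\dot u_i+(L\mathbf u)_i=\sum_jw_{ij}\,\mathrm{KL}(\mathbf p_j\,\|\,\mathbf p_i)\ge\sum_jw_{ij}H_{ij}^2.$$
Multiply by $\mu_i/u_i$ and sum over $i$:
$$\frac1{2\Lambda}\sum_e(\mu_i+\mu_j)w_eH_e^2\le\frac d{dt}\sum_i\mu_i\ln u_i+\sum_ew_eI_e,\tag{10}$$
where $I_e=(u_i-u_j)(\mu_i/u_i-\mu_j/u_j)$.

We bound $I_e$ in two ways. The arithmetic-geometric mean inequality gives the discrete Picone inequality
$$I_e=\mu_i+\mu_j-\mu_i\frac{u_j}{u_i}-\mu_j\frac{u_i}{u_j}\le(\delta_e\sqrt{\boldsymbol\mu})^2.$$
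By (9), we also have
$$I_e=\frac{\delta_e\mathbf u\,\delta_e\boldsymbol\mu}{u_i}-\frac{\mu_j(\delta_e\mathbf u)^2}{u_iu_j}\le2H_e|\delta_e\boldsymbol\mu|.$$
Use the second bound on $F$ and the first elsewhere. The integral of the right side of (10) over $(0,T]$ is then at most $N(\boldsymbol\mu)\ln2+2Q_F(\boldsymbol\mu)$. Finally, Cauchy–Schwarz gives $c_e^2/w_e\le Tw_e\int_0^TH_e^2\,dt$, which proves the lemma. ∎

## APPENDIX B: PROOF OF THEOREM 3

The proof of (6) uses only $|g_i^k|\le1$. We may therefore rescale the states so that $\rho=1$. Let $\theta=1/(64\beta T\sqrt\Pi)$, so that $\theta q_i\le1/64$. Define
$$\Psi^k=\sum_i\frac2{\exp(-\theta x_i^{k-1})+\exp(-\theta x_i^k)}.$$
Fix $k\ge1$, and put $\mu_i=\exp(\theta x_i^k)$ and $N=N(\boldsymbol\mu)$. Then
$$\begin{aligned}\Psi^k&=\sum_i\mu_i\Big(1+\tanh\frac{\theta(x_i^{k-1}-x_i^k)}2\Big),\\ \Psi^{k+1}&=\sum_i\mu_i\Big(1+\tanh\frac{\theta(x_i^{k+1}-x_i^k)}2\Big).\end{aligned}\tag{11}$$
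Both quantities are within $N/128$ of $N$. Write $Q_{F^k}(\boldsymbol\mu)=X+Z$, where $X$ is the part from $F^k$ and $Z$ is the part from its complement.

*Claim 1:* $Z\le2^{-10}(N+X)$ and $\Psi^{k+1}-\Psi^k\le\theta(2N-1000X)$.

Let $Y=\theta^2T\sum_i\mu_iq_i^2$. For $e\notin F^k$, the values $\mu_i$ and $\mu_j$ differ by a factor less than 2. Hence
$$(\delta_e\sqrt{\boldsymbol\mu})^2\le\tfrac14\theta^2\ell_e^2\max\{\mu_i,\mu_j\}\le\theta^2(\mu_iq_i^2+\mu_jq_j^2),$$
so $Z\le Y/2$. By (4), $Y\le2^{-10}(N+X+Z)$. Together these give $Y\le2^{-9}(N+X)$ and the bound on $Z$.

Now apply $|\tanh z-z|\le|z|^3/3$ to (11), and use Lemma 1 with $\mathbf y=\boldsymbol\mu$:
$$\frac{\Psi^{k+1}-\Psi^k}\theta\le-\beta X+N+\frac{\theta^2}{12}\sum_i\mu_iq_i^3.$$
Since $q_i\le\beta T$, the last term is at most $\beta Y/12\le(N+X)/6$. This proves Claim 1.

*Claim 2:* Let $r=\exp(\theta z)$, where $z$ is a median of $\mathbf x^k$. Then $\ln(\Psi^{k+1}/\Psi^k)\le3\theta$. If $N\ge8nr$, this improves to $-7\theta$.

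The first assertion follows from Claim 1, the bound $|\Psi^k-N|\le N/128$, and $\ln(1+t)\le t$. If $N\ge8nr$, Lemma 2 and Claim 1 give
$$N\le N/4+64X+(N+X)/16.$$
Thus $X\ge N/100$ and $\Psi^{k+1}-\Psi^k\le-8\theta N$. The second assertion follows in the same way as the first.

The sequence $-\mathbf x^k$ obeys the same recursion with inputs $-\mathbf g^k$. Let $\tilde\Psi^k$ and $\tilde N$ be its corresponding quantities. Claim 2 applies to them with $1/r$ in place of $r$. Set $S^k=\ln(\Psi^k\tilde\Psi^k)$.

If $N\tilde N\ge64n^2$, then $N\ge8nr$ or $\tilde N\ge8n/r$, so $S^{k+1}\le S^k-4\theta$. Otherwise, (11) gives $S^{k+1}\le2\ln n+5$. The second identity in (11) also holds at $k=0$, and gives
$$S^1\le\theta\operatorname{osc}(\mathbf x^0)+2\ln n+1.$$
By induction,
$$S^k\le\theta\big(\operatorname{osc}(\mathbf x^0)-4(k-1)\big)_++2\ln n+5.$$
Since $\theta\operatorname{osc}(\mathbf x^k)\le\ln(N\tilde N)\le S^k+1$ and $2\ln n+6\le3\Lambda$, restoring $\rho$ proves (6).

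Finally, the Lipschitz property gives
$$\mathrm{err}^{\max}\le\mathrm{err}^{\rm av}+\frac1K\sum_{k=1}^K\operatorname{osc}(\mathbf x^k).$$
We have $\operatorname{osc}(\mathbf x^0)\le2$, and $\sum_{k\ge1}(2-4\rho(k-1))_+\le3/\rho$ for $\rho\le1$. Theorem 2 and (6) now give the stated error bound. ∎
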